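\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\dom}{\Delta_n^{(\eta,\bar{\eta})}}
\newcommand{\M}{\mathcal{M}_D^{(k)}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Bt}{beta}

\title{\LARGE\bf A Short Proof of Differential Privacy for the Dirichlet Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dirichlet mechanism of Gohari, Wu, Hale and Topcu protects a probability vector by releasing a Dirichlet sample centered on it. We give a short proof of their $(\epsilon,\delta)$-privacy theorem. The value of $\epsilon$ comes from differentiating the log-density along the segment between two adjacent inputs and bounding the three resulting terms. The value of $\delta$ comes from splitting gamma random variables, which also identifies the worst input. No optimality conditions, log-concavity or search over vertices are needed. The original formula for $\epsilon$ was stated for every adjacency parameter, but we show that it can fail when this parameter is large. We prove it under an explicit condition. The same argument gives, for all parameters, the best constants for the original partition of the output space, so it covers every case in which the original bound holds on that partition.
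\end{abstract}

\section{Introduction}
Randomized policies, transition probabilities and forecasts are all probability vectors, and publishing them can expose the people whose data produced them. Differential privacy~\cite{dwork} limits this exposure by requiring similar inputs to produce similar output distributions. To achieve it without leaving the unit simplex, Gohari, Wu, Hale and Topcu~\cite{source} introduced the Dirichlet mechanism.

Their main result, \cite[Theorem~1]{source}, sets aside the outputs in which some protected entry is small. It bounds the probability of these outputs by $\delta$, and the log-likelihood ratio at all other outputs by an explicit $\epsilon$. The derivation of $\epsilon$ splits a constrained maximization in two, eliminates a variable with an inequality for beta functions, and examines the Karush-Kuhn-Tucker conditions in the interior and on the boundary of the remaining region. To evaluate $\delta$, the authors reduce an iterated integral, argue from an inequality of Pr\'ekopa that it is log-concave in the input, and compare the vertices of a polytope.

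Our main contribution is a proof that replaces each of these arguments by a few lines. For $\epsilon$, we move mass continuously from one entry of the input to another and bound the derivative of the log-density. For $\delta$, a coupling shows that the worst input is one whose protected entries are all as small as allowed. We use only the monotonicity of the digamma function and the construction of Dirichlet vectors from gamma variables. The result for average queries follows at once.

The statement in~\cite{source} needs one correction. It allows any adjacency parameter $b\in(0,1]$, and in that generality it is false (Proposition~\ref{prop:false}). We prove its formula under a condition that holds in every numerical example of~\cite{source}. The condition also holds whenever $\delta\le 1/e$ and some adjacent pair is at distance exactly $b$ (Proposition~\ref{prop:small}). For arbitrary $b$, we find the exact value of the quantity that the formula was meant to bound.

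The mechanism was developed further in a journal version~\cite{journal} and extended to stochastic matrices~\cite{fallin}. A variant for a different adjacency relation~\cite{kick} relies on the same log-concavity lemma, and a formula for $\epsilon$ of the same shape appears in recent work on counting queries~\cite{benvenuti}. We know of no earlier simplification of the proof. Our comparisons, statement numbers and correction refer to the arXiv version~\cite{source} only.

Several of our ingredients are borrowed. The partition of the outputs and the bound on ratios of output entries come from~\cite{source}, which also uses monotonicity of the digamma function for its beta inequality. Restricting a log-normalizing constant to a line is a standard device for exponential families. It is used for R\'enyi differential privacy by Geumlek, Song and Chaudhuri~\cite{geumlek}; see Ponnoprat~\cite{ponnoprat} for a R\'enyi analysis of Dirichlet sampling. The gamma construction is classical~\cite{devroye}, and a multinomial analogue of the monotonicity behind Lemma~\ref{lem:delta} is due to Alam~\cite{alam}.

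\section{Preliminaries}
\subsection{Notation}
We work in the setting of~\cite{source}. Write $[n]=\{1,\dots,n\}$, let $e_1,\dots,e_n$ be the standard basis of $\mathbb{R}^n$, and let $\Delta_n^\circ$ be the set of vectors in $\mathbb{R}^n$ with positive entries summing to one. Fix a set $W\subseteq[n-1]$ of protected indices and constants $\eta,\bar\eta\in(0,1)$. The set of inputs is
\begin{equation*}
\dom:=\Big\{p\in\Delta_n^\circ \;\Big|\; \sum_{i\in W}p_i\le 1-\bar\eta,\ \min_{i\in W}p_i\ge\eta\Big\}.
\end{equation*}
Put $m:=|W|$. We assume $m\ge2$ and $m\eta\le1-\bar\eta$, since otherwise no two distinct inputs are adjacent in the sense defined below. Because $n\notin W$, any values $(p_i)_{i\in W}$ that obey the two constraints extend to an input. Define
\begin{equation*}
u:=1-\bar\eta-\eta,\qquad v:=1-\bar\eta-(m-1)\eta .
\end{equation*}
Every input $p$ then satisfies
\begin{equation}\label{eq:range}
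\eta\le p_i\le v\le u\qquad\text{for all } i\in W.
\end{equation}

We write $\Bt(y,z)=\Gamma(y)\Gamma(z)/\Gamma(y+z)$. The digamma function $\psi=(\log\Gamma)'$ is strictly increasing on $(0,\infty)$, since $\psi'(z)=\sum_{r\ge0}(z+r)^{-2}$.

\subsection{Differential Privacy}
\begin{definition}\label{def:adj}
Let $b\in(0,1]$. Inputs $p,q\in\dom$ are $b$-adjacent if they agree outside two indices of $W$ and $\|p-q\|_1\le b$.
\end{definition}

For such a pair there are distinct $i,j\in W$ with
\begin{equation}\label{eq:adj}
p=q+h(e_i-e_j),\qquad 0\le h\le\min\{b/2,\,v-\eta\},
\end{equation}
where the bound $h\le v-\eta$ comes from~\eqref{eq:range}.

If a mechanism has a positive output density $f_p$ on $\Delta_n^\circ$ for each input $p$, its privacy loss is
\begin{equation*}
\ell_{p,q}(x):=\log f_p(x)-\log f_q(x).
\end{equation*}

\begin{definition}[Probabilistic differential privacy; \cite{mach,source}]\label{def:dp}
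The mechanism is $(\epsilon,\delta)$-differentially private if, for each input $p$, the outputs can be divided into sets $\Omega_1$ and $\Omega_2$ so that $\Omega_2$ has probability at most $\delta$ under $f_p$, and $\ell_{p,q}\le\epsilon$ on $\Omega_1$ for every $q$ that is $b$-adjacent to $p$.
\end{definition}

Splitting an event along $\Omega_1$ and $\Omega_2$ shows that this property implies the usual $(\epsilon,\delta)$-differential privacy.

\subsection{Dirichlet Mechanism}
For $k>0$, the Dirichlet mechanism returns a random vector $\M(p)\in\Delta_n^\circ$ with density
\begin{equation}\label{eq:density}
f_p(x)=\Gamma(k)\prod_{l=1}^n\frac{x_l^{kp_l-1}}{\Gamma(kp_l)} .
\end{equation}
The boundary of the simplex has probability zero, and we leave it out.

We recall two textbook facts about independent gamma variables of unit scale~\cite{devroye}. Their sum is a gamma variable whose shape is the sum of their shapes. If their shapes are $kp_1,\dots,kp_n$, then dividing them by their sum gives a vector with density~\eqref{eq:density}. A variable of shape zero is taken to be zero.

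\section{Differential Privacy of Identity Queries}\label{sec:identity}
An identity query releases $\M(p)$ for a single input $p$. As in~\cite{source}, we fix a threshold $\gamma$ and use the partition
\begin{equation}\label{eq:partition}
\Omega_1:=\Big\{x\in\Delta_n^\circ \;\Big|\; \min_{i\in W}x_i\ge\gamma\Big\},\quad \Omega_2:=\Delta_n^\circ\setminus\Omega_1 .
\end{equation}
We take $0<\gamma<1/m$, because larger thresholds make $\Omega_1$ empty and give the vacuous value $\delta=1$.

\subsection{Computing $\delta$}
Let $p^\star$ be any input with $p^\star_i=\eta$ for all $i\in W$.

\begin{lemma}\label{lem:delta}
For every $p\in\dom$,
\begin{equation*}
\PP[\M(p)\in\Omega_1]\ge\PP[\M(p^\star)\in\Omega_1].
\end{equation*}
\end{lemma}
\begin{proof}
Take independent gamma variables $G_i$, $i\in W$, and $H_l$, $l\in[n]$. Each $G_i$ has shape $k\eta$, and $H_l$ has shape $k(p_l-\eta)$ if $l\in W$ and $kp_l$ otherwise. Let $S$ be the sum of all of them. The protected entries of $\M(p)$ are distributed as $((G_i+H_i)/S)_{i\in W}$, so
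\begin{equation*}
\PP[\M(p)\in\Omega_1]\ge\PP[G_i/S\ge\gamma\text{ for all }i\in W],
\end{equation*}
with equality when $p=p^\star$. The right side does not depend on $p$, because $\sum_l H_l$ is independent of the $G_i$ and always has shape $k(1-m\eta)$.
\end{proof}

\subsection{Computing $\epsilon$}
The protected entries of any $x\in\Omega_1$ lie between $\gamma$ and $1-(m-1)\gamma$. Hence, for $i,j\in W$,
\begin{equation}\label{eq:L}
\log\frac{x_i}{x_j}\le L:=\log\frac{1-(m-1)\gamma}{\gamma},
\end{equation}
and $L>0$. For $a\in\{u,v\}$, consider the decreasing function
\begin{equation*}
g_a(t):=\psi(k(a-t))-\psi(k(\eta+t))+L
\end{equation*}
on $[0,a)$. Since $\psi=(\log\Gamma)'$, its integral is
\begin{align}
E_a(h)&:=k\int_0^h g_a(t)\,dt\nonumber\\
&\phantom{:}=\log\frac{\Bt(k\eta,ka)}{\Bt(k(\eta+h),k(a-h))}+khL.\label{eq:E}
\end{align}
The choice $a=u$ will give the formula of~\cite{source}, and $a=v$ will give the best constant.

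\begin{lemma}\label{lem:eps}
Let $p,q,h$ be as in~\eqref{eq:adj} and let $a\in\{u,v\}$. Then $\ell_{p,q}(x)\le E_a(h)$ for all $x\in\Omega_1$.
\end{lemma}
\begin{proof}
For $0\le t\le h$, formula~\eqref{eq:density} gives
\begin{multline}\label{eq:deriv}
\frac1k\,\frac{d}{dt}\log f_{q+t(e_i-e_j)}(x)\\
=\psi(k(q_j-t))-\psi(k(q_i+t))+\log\frac{x_i}{x_j}.
\end{multline}
This is at most $g_a(t)$, because $\psi$ is increasing, $q_j\le a$, $q_i\ge\eta$, and~\eqref{eq:L} holds. Now integrate over $[0,h]$.
\end{proof}

The privacy theorem follows. Part (i) has exactly the constants of \cite[Theorem~1]{source}.

\begin{theorem}\label{thm:main}
Let $k>0$, $b\in(0,1]$ and
\begin{equation*}
\delta:=1-\min_{p\in\dom}\PP[\M(p)\in\Omega_1].
\end{equation*}
The minimum is attained at $p^\star$, and the following hold.

(i) Suppose that $b\le1-\bar\eta-2\eta$ or, more generally, that
\begin{equation}\label{eq:cond}
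b<2u\quad\text{and}\quad g_u(b/2)\ge0 .
\end{equation}
Then $\M$ is $(\epsilon,\delta)$-differentially private with
\begin{multline}\label{eq:eps}
\epsilon=\log\frac{\Bt(k\eta,k(1-\bar\eta-\eta))}{\Bt(k(\eta+\frac b2),k(1-\bar\eta-\eta-\frac b2))}\\
+\frac{kb}{2}\log\frac{1-(|W|-1)\gamma}{\gamma}.
\end{multline}

(ii) For every $b$, $\M$ is $(\epsilon^\star,\delta)$-differentially private with
\begin{equation*}
\epsilon^\star:=\max\big\{E_v(h)\mid 0\le h\le\min\{b/2,\,v-\eta\}\big\}.
\end{equation*}
Moreover, $\epsilon^\star$ is the supremum of $\ell_{p,q}(x)$ over all $b$-adjacent $p,q$ and all $x\in\Omega_1$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:delta} locates the minimum. By the definition of $\delta$, the set $\Omega_2$ has probability at most $\delta$ for every input.

(i) If $b\le1-\bar\eta-2\eta$, then $u-b/2\ge\eta+b/2$, so~\eqref{eq:cond} holds. Under~\eqref{eq:cond}, the decreasing function $g_u$ is non-negative on $[0,b/2]$. Lemma~\ref{lem:eps} and~\eqref{eq:E} then give, on $\Omega_1$,
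\begin{equation*}
\ell_{p,q}\le E_u(h)\le E_u(b/2)=\epsilon .
\end{equation*}

(ii) Lemma~\ref{lem:eps} gives $\ell_{p,q}\le E_v(h)\le\epsilon^\star$ on $\Omega_1$. Conversely, let $q_j=v$ and let the other protected entries of $q$ equal $\eta$. Every $h$ allowed in~\eqref{eq:adj} then defines an input $p$ adjacent to $q$. Let $x_i$ increase to $1-(m-1)\gamma$ while the other protected entries of $x$ equal $\gamma$. By~\eqref{eq:deriv}, $\ell_{p,q}(x)\to E_v(h)$.
\end{proof}

\begin{remark}
By part (ii), formula~\eqref{eq:eps} bounds the privacy loss on $\Omega_1$, as asserted in \cite[Lemma~4]{source}, if and only if $\epsilon\ge\epsilon^\star$. Thus Theorem~\ref{thm:main} yields the guarantee of~\cite{source} whenever that assertion is true, whether or not~\eqref{eq:cond} holds.
\end{remark}

\section{Differential Privacy of Average Queries}
Now let the data be a collection $\mathcal P=\{p^r\}_{r\in[N]}$ of vectors in $\dom$, with average $\mathcal A(\mathcal P):=\frac1N\sum_r p^r$.

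\begin{definition}
Two collections are $b$-adjacent if one is obtained from the other by replacing a single vector with a $b$-adjacent vector.
\end{definition}

\begin{theorem}\label{thm:avg}
The privacy guarantees of Theorem~\ref{thm:main} hold for $\mathcal P\mapsto\M(\mathcal A(\mathcal P))$, with the same $\delta$ and with $b/N$ in place of $b$ in the hypotheses and formulas.
\end{theorem}
\begin{proof}
Averages lie in $\dom$ by convexity, and the averages of $b$-adjacent collections are $(b/N)$-adjacent. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
This recovers the formula of \cite[Theorem~2]{source}, once the $n$ in its expression $b/(2n)$ is read as the number of vectors.
\end{remark}

\section{Sharpness Analysis}
This section examines condition~\eqref{eq:cond}, which is absent from~\cite{source}. Nothing here is used in the proofs above, and both propositions are proved in the Appendix.

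The examples of~\cite{source} all satisfy the condition. Its identity queries have $b=0.1$ and $1-\bar\eta-2\eta\ge0.25$, and its average query has $b/N=0.01$ and $1-\bar\eta-2\eta=0.85$. More generally, \eqref{eq:adj} shows that increasing $b$ beyond $2(v-\eta)$ creates no new adjacent pairs. Up to that value, the condition is automatic unless $\delta$ is very large.

\begin{proposition}\label{prop:small}
If $b\le2(v-\eta)$ and $\delta\le1/e$, then~\eqref{eq:cond} holds.
\end{proposition}

Some condition is nevertheless necessary. For $m=2$, the range $b\le1-\bar\eta-2\eta=u-\eta$ is the largest on which~\eqref{eq:eps} is valid for all $\gamma$.

\begin{proposition}\label{prop:false}
Let $m=2$ and $0<u-\eta<b<2u$. For every $k>0$ and every $\gamma$ sufficiently close to $1/2$, the mechanism $\M$ violates Definition~\ref{def:dp} with $\epsilon$ from~\eqref{eq:eps} and $\delta$ from Theorem~\ref{thm:main}, whatever partition is used.
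\end{proposition}

\begin{remark}
For a concrete case, take $n=3$, $W=\{1,2\}$, $\eta=\bar\eta=1/5$, $k=5$, $b=4/5$ and $\gamma=3/7$. Then~\eqref{eq:eps} gives $e^\epsilon=16/9$. The input $(2,2,1)/5$ is adjacent to $(1,3,1)/5$ and to $(3,1,1)/5$, with likelihood ratios $2x_1/x_2$ and $2x_2/x_1$. At every output, one of these is at least $2$. The proof of \cite[Lemma~4]{source} misses such cases because all its candidate maximizers have $|p_i-q_i|=b/2$, whereas the beta ratio in $E_u(h)$ peaks at $h=(u-\eta)/2$.
\end{remark}

\section{Conclusion}
We derived the privacy guarantee of the Dirichlet mechanism from one derivative bound and one coupling. The argument identifies the worst input for $\delta$, shows when the original formula for $\epsilon$ is valid, and gives the best constants for the partition~\eqref{eq:partition}. Definition~\ref{def:dp} also allows partitions that depend on the input, and we have not determined the best constants over all of those.

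\appendix
Proposition~\ref{prop:small} is the only result that uses the following form of Gr\"unbaum's inequality.

\begin{theorem}[Lov\'asz and Vempala \cite{lv}]\label{thm:lv}
A real random variable $T$ with a log-concave density satisfies $\PP[T\ge\mathbb E[T]]\ge1/e$.
\end{theorem}

\subsection{Proof of Proposition~\ref{prop:small}}
Choose distinct $i,j\in W$ and an input $p$ with $p_i=v$ and all other protected entries equal to $\eta$. Let $X=\M(p)$ and $T=\log(X_i/X_j)$. Then $T$ is the logarithm of a ratio of independent gamma variables of shapes $kv$ and $k\eta$. Its mean is therefore $\mu=\psi(kv)-\psi(k\eta)$. Its density is proportional to $e^{kvt}(1+e^t)^{-k(v+\eta)}$, which is positive and log-concave on $\mathbb R$. By~\eqref{eq:L} and Theorem~\ref{thm:lv},
\begin{equation*}
\PP[T>L]\le\PP[X\in\Omega_2]\le\delta\le1/e\le\PP[T\ge\mu],
\end{equation*}
so $L\ge\mu$. Finally, $b\le2(v-\eta)$ gives $u-b/2\ge\eta>0$ and $\eta+b/2\le v$. Hence $b<2u$ and $g_u(b/2)\ge L-\mu\ge0$. \qed

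\subsection{Proof of Proposition~\ref{prop:false}}
Relabel so that $W=\{1,2\}$, and put $h=(u-\eta)/2<b/2$. Let $p,q,q'$ be inputs that agree outside $W$ and have protected entries $(\eta+h,\eta+h)$, $(\eta,u)$ and $(u,\eta)$, respectively. Both $q$ and $q'$ are $b$-adjacent to $p$. Set
\begin{equation*}
\phi(t):=\psi(k(u-t))-\psi(k(\eta+t)),\quad c:=k\int_0^h\phi(t)\,dt .
\end{equation*}
By~\eqref{eq:deriv}, the losses $\ell_{p,q}(x)$ and $\ell_{p,q'}(x)$ equal $c\pm kh\log(x_1/x_2)$. At every output, one of them is therefore at least $c$.

As $\gamma\to1/2$, we have $L\to0$ and $\epsilon\to k\int_0^{b/2}\phi(t)\,dt$. This limit is less than $c$, because $\phi<0$ on $(h,b/2]$. Once $\epsilon<c$, Definition~\ref{def:dp} at $p$ forces every output into the exceptional set, which requires $\delta\ge1$. But $\delta<1$ by Lemma~\ref{lem:delta}, since the set $\Omega_1$ in~\eqref{eq:partition} has positive volume for $\gamma<1/2$. \qed

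\end{document}
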